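# Variance Reduction without Randomness: A Ranking Trick for Zeroth-Order Composite Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) variance reduction methods for composite finite sums draw a random component and a random direction, and then cancel the two resulting variances. For first-order (FO) methods, randomness is provably necessary: a deterministic method needs $\Omega(n\sqrt\kappa)$ oracle calls, against $\mathcal O(n+\sqrt{n\kappa})$ for a randomized one, where $n$ is the number of components and $\kappa$ is the condition number. We show that function values behave differently. The Zeroth-order Proximal Greedy Refresh (`ZPGR`) method is deterministic and uses $\mathcal O(d(n+\sqrt{n\kappa})\log\frac n\epsilon)$ values whenever the dimension $d$ is at least $\min\{n,\kappa\}$. This matches accelerated randomized methods, and we prove that it is optimal among deterministic methods in high dimension. The gain is due to the convexity of the individual components. If only their average is strongly convex, every deterministic method needs $\Omega(nd\sqrt\kappa\log\frac1\epsilon)$ values in high dimension, and randomization helps. We determine the deterministic complexity between these two cases up to logarithmic factors.

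## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^d}\ F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$

Each $f_i$ is $L$-smooth and, until Section 5, $\mu$-strongly convex. The function $\psi$ is proper, closed and convex, and its proximal operator is available. One query returns one exact value $f_i(x)$.

Di et al. (2024) identify two variances in ZO methods for (1). The sampling variance comes from the random component, and the coordinate-wise variance comes from the random direction. Their method `ZPDVR` is designed to remove both. Zhang and Tang (2026a, 2026b) remove both with a table of gradient estimates, and their accelerated method needs $\tilde{\mathcal O}(d(n+\sqrt{n\kappa}))$ queries. Since the algorithm itself creates both variances, we ask:

> *Does a zeroth-order method need any randomness to reach these rates?*

FO theory suggests that it does. Woodworth and Srebro (2016) prove that no deterministic method improves on the $n\sqrt\kappa$ component gradients of accelerated gradient descent. A gradient costs $d+1$ values, so one would expect deterministic ZO methods to need $nd\sqrt\kappa$ queries.

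This expectation is wrong. Our starting point is a feature of `ZPDVR` that has no FO counterpart: its pass over the data costs $\mathcal O(n)$ queries, a $1/d$ fraction of a full gradient. We use such a pass to *rank* the components. For a convex component, a single value bounds the error of its stored gradient in all $d$ directions at once. Gradients can therefore be recomputed only where they are needed.

**Table 1.** Query complexity for problem (1), with logarithms omitted. The lower bounds hold in high dimension.

| Method or bound | Deterministic | Queries |
|---|---|---|
| Accelerated proximal gradient with coordinate differences | yes | $nd\sqrt\kappa$ |
| `ZPDVR` (as stated; see Remark 3.4), `ZIVR` (Zhang and Tang, 2026a) | no | $d(n+\kappa)$ |
| `ZO-AIVR` (Zhang and Tang, 2026b) | no | $d(n+\sqrt{n\kappa})$ |
| `ZPGR`, $d\ge\min\{n,\kappa\}$ (Corollary 4.4) | yes | $d(n+\sqrt{n\kappa})$ |
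| `ZPGR`, $d<\min\{n,\kappa\}$ (Corollary 4.4) | yes | $n\sqrt{d\kappa}$ |
| Lower bound (Theorem 5.2) | yes | $d(n+\sqrt{n\kappa})$ |
| Lower bound, nonconvex components (Theorem 5.2) | yes | $nd\sqrt\kappa$ |

Our contributions are the following.

- We give a deterministic method that improves on finite-difference accelerated gradient descent by a factor of order $\sqrt{\min\{n,d,\kappa\}}$. In high dimension, the deterministic ZO complexity is thus only about $d/\sqrt n$ times the deterministic FO complexity when $\kappa\ge n$.
- We prove a matching lower bound and identify when the gain disappears. If the components fall short of $\mu$-strong convexity by $\rho$, the deterministic complexity in high dimension is $\tilde\Theta\big(d(n+\sqrt{n\kappa}+n\sqrt{\rho/\mu})\big)$.

**Notation.** We write $x^*$ for the minimizer of $F$, $F^*=F(x^*)$, $\kappa=L/\mu$, and $\mathrm{prox}_{\eta\psi}(y)=\arg\min_x\{\psi(x)+\frac1{2\eta}\|x-y\|^2\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. An algorithm is given the problem constants, a point $\bar x\in\operatorname{dom}\psi$ and a positive bound $\Delta\ge F(\bar x)-F^*$. For $\epsilon\in(0,\frac12]$, an *$\epsilon$-solution* is a point $x$ with $F(x)-F^*\le\epsilon\Delta$. A tilde hides logarithmic factors.

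## 2. Related Work

**Variance Reduction.** Katyusha (Allen-Zhu, 2017) needs $\tilde{\mathcal O}(n+\sqrt{n\kappa})$ component gradients, and Katyusha X (Allen-Zhu, 2018) needs $\tilde{\mathcal O}(n+n^{3/4}\sqrt\kappa)$ when the components may be nonconvex. Both are randomized. Our table of lower models comes from MISO and Finito (Mairal, 2015; Defazio et al., 2014), which are close to SDCA (Shalev-Shwartz and Zhang, 2013). Our outer loop is the accelerated proximal point scheme of Güler (1992), as used in Catalyst (Lin et al., 2015). Carmon et al. (2022) remove the extra logarithm of Catalyst with a different error criterion from ours.

**Greedy Selection.** The closest algorithmic precedent is Dünner et al. (2017). For generalized linear models, they update the coordinates with the largest duality gaps and show that this does at least as well as uniform sampling. Lemma 3.2 is a finite-difference version of that argument. What we add is that, in the ZO model, a gap costs one query while an update costs $d$. Greedy selection then costs no more than the updates themselves, and it changes the oracle complexity.

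**Zeroth-order Variance Reduction.** Di et al. (2024) combine a gradient tracker related to SEGA (Hanzely et al., 2018) with SVRG. Menickelly and Wild (2024) keep a stale model of each component and refresh a random subset. These methods, like those of Zhang and Tang, rely on sampling.

**Zeroth-order Lower Bounds.** For a single function and bounded queries, Wu et al. (2026) prove a deterministic $\Omega(d\sqrt\kappa)$ bound in high dimension. We borrow their device of choosing each hidden direction exactly orthogonal to the latest block of queries and nearly orthogonal to earlier ones. We also use chains with flat regions (Woodworth and Srebro, 2016) and orthogonal copies of one hard function (Agarwal and Bottou, 2015). The new ingredient is a way to divide each hidden direction among the components.

## 3. Methodology

We first show what one function value reveals about a stored gradient, and then build the method on it. All proofs are in Appendix B.

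### 3.1. Gradient Certificates in Zeroth-Order Optimization

For a smoothing constant $v>0$ and the standard basis $e_1,\dots,e_d$, let

$$
\hat\nabla f_i(w)=\sum_{j=1}^d\frac{f_i(w+ve_j)-f_i(w)}{v}\,e_j,\qquad \xi=\frac{L^2v^2d}{8\mu}. \tag{2}
$$

The *cut* of $f_i$ at $w$ is the affine function

$$
\ell_{i,w}(x)=f_i(w)+\langle\hat\nabla f_i(w),x-w\rangle-\xi .
$$

**Lemma 3.1.** *For all $w$ and $x$, the residual $G=f_i(x)-\ell_{i,w}(x)$ satisfies*

$$
0\le G\le L\|x-w\|^2+2\xi,\qquad \|\hat\nabla f_i(x)-\hat\nabla f_i(w)\|^2\le4L(G+\xi). \tag{3}
$$

The second inequality is familiar from the analysis of variance reduction. Here the algorithm uses it directly. Once the cut is stored, the left side costs about $d$ queries to evaluate, and the right side costs one.

### 3.2. Greedy Refresh in Zeroth-Order Optimization

We store one cut $\ell_i$ per component, and $h$ always denotes the average of their current slopes. The *model* $m=\frac1n\sum_i\ell_i+\psi$ is convex and lies below $F$. Set

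$$
b=\Big\lceil\frac nd\Big\rceil,\qquad p=\frac nb,\qquad \eta=\min\Big\{\frac p{4L},\frac1{2\mu}\Big\},\qquad \beta=\sqrt{\frac{\eta\mu}2}. \tag{4}
$$

Then $\frac12\min\{n,d\}\le p\le\min\{n,d\}$, $p\ge1$ and $\beta\le\frac12$. The batch size $b$ balances the cost of a pass against the cost of $b$ new cuts.

For a center $y$, the minimum

$$
M=\min_{x}\Big\{m(x)+\frac1{2\eta}\|x-y\|^2\Big\}
$$

is attained at $x=\mathrm{prox}_{\eta\psi}(y-\eta h)$. One pass gives the residuals $G_i=f_i(x)-\ell_i(x)$ and their mean $r=F(x)-m(x)$. A *refresh* replaces $\ell_i$ by $\ell_{i,x}$ for the $b$ indices with the largest residuals, with ties broken by index.

**Lemma 3.2.** *A refresh changes $M$ to a value $M^+\ge M+\frac{r-3\xi}{2p}$.*

The method adds up these guaranteed gains. It moves the center once the residual is small compared with their sum, and it keeps the cuts when the center moves.

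**Algorithm 1** Zeroth-order Proximal Greedy Refresh (`ZPGR`)

**Input:** $\bar x$, $v$, $K$, and the parameters (4).

1. Set $\ell_i=\ell_{i,\bar x}$ for every $i$, and $x_{-1}=x_0=\mathrm{prox}_{\psi/(2L)}(\bar x-\frac h{2L})$.
2. For $k=0,\dots,K-1$, set $y_k=x_k+(1-\beta)^2(x_k-x_{k-1})$ and $A=0$, and repeat:
   - (a) Compute $x=\mathrm{prox}_{\eta\psi}(y_k-\eta h)$.
   - (b) Query $f_1(x),\dots,f_n(x)$, and form the residuals $G_i$ and their mean $r$.
   - (c) If $r\le\frac A{8p}+4\xi$, set $x_{k+1}=x$ and go to the next $k$.
   - (d) Otherwise perform a refresh and add $r-3\xi$ to $A$.

**Output:** $x_K$.

**Lemma 3.3.** *Every outer iteration makes at most $11p$ refreshes and $23nd$ queries. If $M^{\rm first}$ and $M^{\rm last}$ are its first and last values of $M$, its last mean residual satisfies*

$$
4r\le M^{\rm last}-M^{\rm first}+16\xi. \tag{5}
$$

An outer iteration therefore costs as much as a constant number of full gradients. Its step size, however, can be as large as $p/(4L)$, compared with $1/L$ for a gradient step.

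**Remark 3.4.** `ZPDVR` uses its pass to estimate a derivative along one random direction, and reuses the estimate for about $n$ steps. The iterates then depend on that direction, which Lemma 3.5 of Di et al. (2024) does not take into account. Their Corollary 4.7 fails as stated, already for $f_i=\frac12\|x\|^2$; Appendix B gives the calculation. We therefore take the bounds of Zhang and Tang as the randomized benchmarks.

## 4. Convergence Analysis

Let $m_k$ be the model when $x_k$ is accepted. Put $g_0=2L(\bar x-x_0)$ and $g_{k+1}=(y_k-x_{k+1})/\eta$, so that $g_k\in\partial m_k(x_k)$. Define

$$
E_k=F(x_k)-F^*,\quad r_k=F(x_k)-m_k(x_k),\quad s_k=\frac\eta2\|g_k\|^2,\quad z_k=x_{k-1}+\frac{x_k-x_{k-1}}\beta .
$$

With $\omega=(1-\beta)^2$, our Lyapunov function is $\Psi_k=2\Phi_k+W_k$, where

$$
\Phi_k=E_k+\frac\mu4\|z_k-x^*\|^2,\qquad W_k=s_k+2r_k-E_k+\omega E_{k-1}.
$$

The first part is the usual potential of an accelerated method. The second accounts for the cuts inherited from the previous center. It can be negative, but $\Psi_k\ge2\Phi_k-E_k\ge E_k$. The next two lemmas give a recursion for each part.

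**Lemma 4.1.** *The iterates of Algorithm 1 satisfy $\Phi_{k+1}\le(1-\beta)\Phi_k+r_{k+1}-s_{k+1}$.*

**Lemma 4.2.** *The iterates of Algorithm 1 satisfy $W_{k+1}\le W_k+2s_{k+1}-3r_{k+1}+16\xi$.*

The positive term in each recursion is offset by the negative term in the other, so no subproblem has to be solved to high accuracy.

**Theorem 4.3.** *Let every $f_i$ be $L$-smooth and $\mu$-strongly convex. For all $k\ge0$,*

$$
\Big(1+\frac\beta2\Big)\Psi_{k+1}\le\Psi_k+16\xi .
$$

**Corollary 4.4.** *Let $v^2\le\frac{\mu\beta\epsilon\Delta}{8L^2d}$ and $K=\lceil\frac3\beta\log\frac{8p}\epsilon\rceil$. Then $x_K$ is an $\epsilon$-solution, and the number of queries is at most*

$$
n(d+1)+23ndK=\mathcal O\bigg(nd\Big(1+\sqrt{\frac{\kappa}{\min\{n,d\}}}\Big)\log\frac n\epsilon\bigg).
$$

*For $d\ge\min\{n,\kappa\}$, this is $\mathcal O(d(n+\sqrt{n\kappa})\log\frac n\epsilon)$.*

**Remark 4.5.** The setting of Zhang and Tang (2026b) reduces to ours. Strong convexity of $\psi$ can be moved into the components. If $f_i$ is $L_i$-smooth and $\bar L$ is the mean of the $L_i$, let $k_i=\lceil L_i/\bar L\rceil$ and $n'=\sum_ik_i\le2n$. Replace $f_i$ by $k_i$ copies of $\frac{n'}{nk_i}(f_i-\frac\mu2\|\cdot\|^2)+\frac\mu2\|\cdot\|^2$. The average is unchanged, and every copy is $(2\bar L+\mu)$-smooth.

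**Remark 4.6.** The corollary does not conflict with Woodworth and Srebro (2016). Their oracle charges the same for a value as for a gradient, so it charges `ZPGR` a full gradient for every ranking pass.

## 5. Lower Bounds and the Role of Convexity

Lemma 3.1 needs the cuts to lie below the components. To see whether this is essential, we let the components lose convexity while their average keeps it. For $0\le\rho\le2L$, let $\mathcal F_\rho$ be the class of instances of (1) in which

- every $f_i$ is $L$-smooth and $f_i+\frac{\rho-\mu}2\|\cdot\|^2$ is convex;
- $f$ is $\mu$-strongly convex.

The setting above is $\rho=0$. Convex components correspond to $\rho=\mu$, and arbitrary smooth components to $\rho=2L$. Using `ZPGR` inside a proximal point loop gives an upper bound for every $\rho$.

**Corollary 5.1.** *On $\mathcal F_\rho$, a deterministic method finds an $\epsilon$-solution with*

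$$
\mathcal O\bigg(nd\Big(1+\sqrt{\frac\kappa{\min\{n,d\}}}+\sqrt{\frac\rho\mu}\Big)\log\frac1\epsilon\,\log\frac{n\kappa}\epsilon\bigg)
$$

*queries.*

In high dimension, all three terms are necessary.

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $Q=\kappa/n+\rho/\mu$. Suppose a deterministic algorithm, allowed to query anywhere in $\mathbb R^d$, finds an $\epsilon$-solution within $T$ queries on every instance of $\mathcal F_\rho$ with $\psi=0$. Then $T\ge nd$. If moreover*

$$
Q\ge C,\qquad \epsilon\le(16n\kappa)^{-2},\qquad d\ge Cn\kappa^{3/2}\epsilon^{-1/2}\log\tfrac1\epsilon,
$$

*then*

$$
T\ge c\,d\Big(\sqrt{n\kappa}+n\sqrt{\rho/\mu}\Big)\log\frac1\epsilon .
$$

For $\rho=0$, this matches Corollary 4.4 up to a constant, including the logarithm. For $\rho=2L$, it gives $\Omega(nd\sqrt\kappa\log\frac1\epsilon)$, so a deterministic method can do no better than compute full gradients. On the same class, Katyusha X run with the differences (2) and small $v$ uses $\tilde{\mathcal O}(d(n+n^{3/4}\sqrt\kappa))$ queries. Randomness then saves a factor $n^{1/4}$, up to logarithms, once $\kappa\ge\sqrt n$. The deterministic complexity keeps its convex order, up to logarithms, until $\rho$ exceeds $\max\{\mu,L/n\}$.

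For the term in $\rho$, the proof writes each hidden direction of a chain as the average of $n$ *shares*. The share of a component is orthogonal to all recent queries to that component. A perturbation with zero average makes each component see only its own share of the next direction. Uncovering one direction then takes $\Omega(nd)$ queries.

## 6. Conclusion

When $d\ge\min\{n,\kappa\}$, the accelerated variance-reduced rate for ZO composite finite sums needs neither random components nor random directions. One value per convex component shows where gradients should be recomputed. Without convexity of the components, no deterministic method achieves this saving in high dimension.

The results are theoretical and assume exact values. `ZPGR` stores $\mathcal O(nd)$ numbers, as `ZO-AIVR` does. We do not claim that it is optimal for $d<\min\{n,\kappa\}$, and our main lower bound needs a dimension polynomial in $1/\epsilon$.

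## A. Auxiliary Lemmas

We use three standard facts.

- **(F1)** If $P$ is $\lambda$-strongly convex with minimizer $x$, then $P(x')\ge P(x)+\frac\lambda2\|x'-x\|^2$.
- **(F2)** If $G\ge0$ is $L$-smooth on $\mathbb R^d$, then $\|\nabla G(x)\|^2\le2LG(x)$. This follows by evaluating $G$ at $x-\nabla G(x)/L$.
- **(F3)** If $u$ is uniform on the unit sphere of a $D$-dimensional subspace, then $\Pr(|\langle u,y\rangle|>t\|y\|)\le2e^{-Dt^2/2}$ for all $y$ and $t>0$ (Ball, 1997, Lemma 2.2).

**Lemma A.1 (Shares).** *Let $V\subseteq\mathbb R^d$ be a subspace with $\dim V\ge d/2$. Let $X_1,\dots,X_N$ be finite sets with $\sum_i|X_i|\le Nd/8$. Let $Y$ be a finite set of points of norm at most $3R$, and let $\theta>0$ satisfy*

$$
2N|Y|\exp\Big(-\frac{d\theta^2}{288R^2}\Big)<1. \tag{6}
$$

*Then there are $u^1,\dots,u^N\in V$, whose average is a unit vector, such that $\|u^i\|\le2$, $u^i\perp X_i$, and $|\langle u^i,y\rangle|\le\theta$ for all $i$ and all $y\in Y$.*

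*Proof.* Let $P_i$ be the orthogonal projector onto $V\cap X_i^\perp$, and let $\bar P=\frac1N\sum_iP_i$. As an operator on $V$, it satisfies $0\preceq\bar P\preceq I$ and $\operatorname{tr}(I-\bar P)\le d/8$. So at most $d/4$ of its eigenvalues are below $\frac12$. The other eigenvectors span a subspace $V'$ of dimension at least $d/4$, on which $\bar P^{-1}$ has norm at most $2$.

Take $u$ uniform on the unit sphere of $V'$, and set $u^i=P_i\bar P^{-1}u$. These vectors average to $u$, have norm at most $2$, and satisfy $u^i\perp X_i$. For $y\in Y$, the number $\langle u^i,y\rangle$ is the inner product of $u$ with a fixed vector of norm at most $6R$. By (F3), (6) and a union bound, all these numbers are at most $\theta$ in absolute value with positive probability. ∎

## B. Deferred Proofs

**Proof of Lemma 3.1.** By smoothness, each coordinate of $\hat\nabla f_i-\nabla f_i$ is at most $Lv/2$ in absolute value. Hence $\|\hat\nabla f_i-\nabla f_i\|^2\le2\mu\xi$, and Young's inequality gives

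$$
|\langle\hat\nabla f_i(w)-\nabla f_i(w),x-w\rangle|\le\frac\mu2\|x-w\|^2+\xi .
$$

The quantity $f_i(x)-f_i(w)-\langle\nabla f_i(w),x-w\rangle$ lies between $\frac\mu2\|x-w\|^2$ and $\frac L2\|x-w\|^2$. Together these prove the bounds on $G$.

Since $f_i-\ell_{i,w}$ is nonnegative and $L$-smooth, (F2) gives $\|\nabla f_i(x)-\hat\nabla f_i(w)\|^2\le2LG$. Therefore $\|\hat\nabla f_i(x)-\hat\nabla f_i(w)\|^2\le4LG+4\mu\xi\le4L(G+\xi)$. ∎

**Proof of Lemma 3.2.** Let $S$ be the refreshed set. The refresh adds to $m$ an affine function with value $\frac1n\sum_{i\in S}(G_i-\xi)$ at $x$ and slope $a=\frac1n\sum_{i\in S}(\hat\nabla f_i(x)-\nabla\ell_i)$. By (F1),

$$
M^+\ge M+\frac1n\sum_{i\in S}(G_i-\xi)+\min_{x'}\Big\{\langle a,x'-x\rangle+\frac{\|x'-x\|^2}{2\eta}\Big\}.
$$

The minimum equals $-\frac\eta2\|a\|^2$. By Cauchy–Schwarz, (3) and $\eta\le p/(4L)$,

$$
\frac\eta2\|a\|^2\le\frac{2\eta Lb}{n^2}\sum_{i\in S}(G_i+\xi)\le\frac1{2n}\sum_{i\in S}(G_i+\xi).
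$$

Thus $M^+-M\ge\frac1{2n}\sum_{i\in S}(G_i-3\xi)$. The $b$ largest residuals sum to at least $br$, which proves the claim. ∎

**Proof of Lemma 3.3.** Write $r^t,M^t,A^t$ for the values at the test numbered $t=0,1,\dots$. A failed test means

$$
r^t-3\xi>\frac{A^t}{8p}+\xi. \tag{7}
$$

By induction, every increment of $A$ is positive. Lemma 3.2 then shows that $M^t$ increases and that $M^t-M^0\ge A^t/(2p)$. Inserting this in the successful test gives (5).

Let $P(x)=F(x)+\frac1{2\eta}\|x-y_k\|^2$ and $U^t=\min P-M^t$. We have $U^t\ge0$ because $m\le F$. We have $r^t\ge U^t$ because $M^t+r^t$ is a value of $P$.

Suppose the first $t_0=\lceil2p\rceil$ tests fail, and put $U=U^{t_0}$. Since $U^t$ decreases, each of the first $t_0$ increments of $A$ is at least $\max\{U-3\xi,0\}$. So $A^{t_0}\ge2p(U-3\xi)$. By (7), every later failed test has $r^t-3\xi>U/4$, and its refresh raises $M$ by more than $U/(8p)$. After time $t_0$, $M$ can rise by at most $U$ in total, so fewer than $8p$ later tests fail.

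There are therefore at most $11p$ refreshes and $12p$ passes. A refresh reuses the values $f_i(x)$ and costs $bd$ queries. The total is at most $11pbd+12pn\le23nd$. ∎

**Proof of Lemma 4.1.** Apply (F1) to $m_{k+1}+\frac1{2\eta}\|\cdot-y_k\|^2$ and use $m_{k+1}\le F$. For every $x$,

$$
F(x_{k+1})+s_{k+1}+\frac{\|x-x_{k+1}\|^2}{2\eta}\le F(x)+\frac{\|x-y_k\|^2}{2\eta}+r_{k+1}. \tag{8}
$$

Take $x=(1-\beta)x_k+\beta x^*$. The definitions of $z_k$ and $y_k$ give $y_k=x_k+\beta(1-\beta)(z_k-x_k)$, and so

$$
x-x_{k+1}=\beta(x^*-z_{k+1}),\qquad x-y_k=\beta\big[(1-\beta)(x^*-z_k)+\beta(x^*-x_k)\big].
$$

Since $\beta^2/(2\eta)=\mu/4$, the left side of (8) equals $F^*+\Phi_{k+1}+s_{k+1}$. On the right side,

$$
\frac{\|x-y_k\|^2}{2\eta}\le\frac{\mu(1-\beta)}4\|z_k-x^*\|^2+\frac{\mu\beta}4\|x_k-x^*\|^2,
$$

$$
F(x)\le F^*+(1-\beta)E_k-\frac{\mu\beta(1-\beta)}2\|x_k-x^*\|^2 .
$$

As $\beta\le\frac12$, the two terms in $\|x_k-x^*\|^2$ have a nonpositive sum. ∎

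**Proof of Lemma 4.2.** Consider outer iteration $k$. Bounding $m_k$ below by its linearization at $x_k$ with slope $g_k$ gives

$$
M^{\rm first}\ge m_k(x_k)+\omega\langle g_k,x_k-x_{k-1}\rangle-s_k .
$$

The same linearization, evaluated at $x_{k-1}$, gives $\langle g_k,x_k-x_{k-1}\rangle\ge m_k(x_k)-F(x_{k-1})$. Using $r_k\ge0$ and $\omega\le1$, we get

$$
M^{\rm first}-F^*\ge(1+\omega)E_k-\omega E_{k-1}-2r_k-s_k=\omega E_k-W_k .
$$

At the end of the iteration, $M^{\rm last}-F^*=E_{k+1}-r_{k+1}+s_{k+1}$. So (5) yields

$$
5r_{k+1}\le E_{k+1}-\omega E_k+s_{k+1}+W_k+16\xi .
$$

Substituting $E_{k+1}-\omega E_k=s_{k+1}+2r_{k+1}-W_{k+1}$ proves the lemma. ∎

**Proof of Theorem 4.3.** Adding twice Lemma 4.1 to Lemma 4.2 gives

$$
\Psi_{k+1}\le\Psi_k-2\beta\Phi_k-r_{k+1}+16\xi .
$$

Lemma 4.1 and $W_{k+1}\le s_{k+1}+2r_{k+1}+\Phi_k$ also give $\Psi_{k+1}\le3\Phi_k+4r_{k+1}$. Since $\beta\le\frac12$, it follows that $\frac\beta2\Psi_{k+1}\le2\beta\Phi_k+r_{k+1}$. Add this to the displayed inequality. ∎

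**Proof of Corollary 4.4.** Let $t=L\|x_0-\bar x\|^2$. By (F1), $m_0(x_0)+2t\le m_0(\bar x)=F(\bar x)-\xi$. By (3), $r_0\le t+2\xi$. Hence $E_0+t\le\Delta+\xi$.

We also have $s_0=2\eta Lt\le pt/2$, $\Phi_0\le\frac32E_0$ and $E_{-1}=E_0$. The condition on $v$ means $\xi\le\beta\epsilon\Delta/64$. Therefore

$$
\Psi_0\le3E_0+\Big(\frac p2+2\Big)t+4\xi\le3p\Delta+7p\xi\le4p\Delta .
$$

Iterating Theorem 4.3 and using $\log(1+\beta/2)\ge\beta/3$, we obtain

$$
E_K\le\Psi_K\le4p\Delta\,e^{-\beta K/3}+\frac{32\xi}\beta\le\epsilon\Delta .
$$

The query count follows from Lemma 3.3 and $1/\beta=\max\{2,\sqrt{8\kappa/p}\}$. ∎

**Proof of Corollary 5.1.** Let $\rho'=\max\{\rho,\mu\}$. In this proof, set $\eta=1/(2\rho')$ and $\beta=\sqrt{\eta\mu/2}\le\frac12$. Start from $x_{-1}=x_0=\bar x$, and define $y_k,z_k,s_{k+1},\Phi_k$ by the earlier formulas. Let $P_k=F+\frac1{2\eta}\|\cdot-y_k\|^2$, with minimizer $x_k^\circ$.

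The components $f_i+\rho'\|\cdot-y_k\|^2$ are $\rho'$-strongly convex and $(L+2\rho')$-smooth. Run `ZPGR` on them from $x_k$ to find $x_{k+1}$ with

$$
P_k(x_{k+1})-\min P_k\le\epsilon',\qquad\text{where}\quad\Big(1+\frac1{\eta\mu}\Big)\epsilon'=\frac{\beta\epsilon\Delta}2 .
$$

The function $P_k$ is $(\mu+1/\eta)$-strongly convex. Young's inequality and (F1) give, for all $x$,

$$
\frac{\|x-x_{k+1}\|^2}{2\eta}\le\frac{1+\eta\mu}{2\eta}\Big(\|x-x_k^\circ\|^2+\frac{\|x_{k+1}-x_k^\circ\|^2}{\eta\mu}\Big)\le P_k(x)-\min P_k+\frac{\epsilon'}{\eta\mu}.
$$

So (8) holds with $\beta\epsilon\Delta/2$ in place of $r_{k+1}$. The rest of the proof of Lemma 4.1 uses only the strong convexity of $F$. Hence

$$
\Phi_k\le\tfrac32(1-\beta)^k\Delta+\tfrac12\epsilon\Delta\le2\Delta,
$$

and $\mathcal O(\sqrt{\rho'/\mu}\log\frac1\epsilon)$ subproblems suffice.

Each subproblem starts with gap at most

$$
P_k(x_k)-F^*\le E_k+\frac\mu4\|z_k-x_k\|^2\le2\Phi_k\le4\Delta .
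$$

By Corollary 4.4, it costs $\mathcal O\big(nd(1+\sqrt{L/(\rho'\min\{n,d\})})\log\frac{n\kappa}\epsilon\big)$ queries. Multiplying the two bounds finishes the proof. ∎

**Proof of Theorem 5.2.** We take $\bar x=0$. We may assume that the algorithm stops after at most $T$ queries whatever answers it receives. Let $\hat x$ be its output.

Suppose first that $T<nd$, and answer every query by $\frac\mu2\|x\|^2$. Some component receives fewer than $d$ queries. Let $u$ be a unit vector orthogonal to them. Adding $\pm n\mu\langle u,x\rangle$ to that component changes no answer. Both instances have initial gap $\Delta=\mu/2$, and on one of them the final gap $\frac\mu2\|\hat x\pm u\|^2$ is at least $\mu/2$. Hence $T\ge nd$.

We prove the main bound in five steps.

*Step 1: a convex chain.* Fix an even convex $C^\infty$ function $\phi$ with $\phi=0$ on $[-\frac12,\frac12]$ and $\phi'=1$ on $[1,\infty)$. Let $\gamma\in(0,\frac12]$ and an integer $J\ge1$ be parameters. Put

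$$
q=1-\gamma,\qquad\delta_j=\gamma q^{j-1},\qquad\alpha_j=\sum_{l=j}^Jq^l\le\frac{\delta_j}{\gamma^2}.
$$

For orthonormal $u_1,\dots,u_J$, write $\zeta_0=1$, $\zeta_j=\langle u_j,x\rangle$, $a_j=\zeta_{j-1}/\delta_j$ and $b_j=\zeta_j/\delta_j$. Define the convex function

$$
H(x)=\sum_{j=1}^J\alpha_j\delta_j\,\phi(a_j-b_j).
$$

When $\zeta_j=q^j$ for all $j$, every $a_j-b_j$ equals $1$. With $\alpha_{J+1}=0$, we then have $\partial H/\partial\zeta_j=\alpha_{j+1}-\alpha_j=-q^j$. So $H+\frac12\|\cdot\|^2$ is minimized at $\sum_jq^ju_j$. Also, $H\ge0$ and $H(0)\le\alpha_1\le1/\gamma$.

*Step 2: dividing the chain among $N$ components.* Suppose $u_j=\frac1N\sum_{i=1}^Nu_j^i$ with $\|u_j^i\|\le2$. We call $u_j^1,\dots,u_j^N$ the shares of *level* $j$, and we require shares of different levels to be orthogonal. Let

$$
\Gamma(a,b)=-\int_0^1\phi'(a-tb)\,dt,\qquad\text{so that}\qquad\phi(a-b)-b\,\Gamma(a,b)=\phi(a). \tag{9}
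$$

The function $\Gamma$ and its first two derivatives are bounded. Both $\Gamma(a,b)$ and $\phi(a-b)$ vanish when $|a|,|b|\le\frac14$.

Fix a compactly supported $C^\infty$ function $\tau$ with $\tau(t)=t$ on $[-1,1]$. Define

$$
\sigma_j^i(x)=\tau\Big(\frac{\langle u_j^i,x\rangle}{\delta_j}\Big)-\frac1N\sum_{i'=1}^N\tau\Big(\frac{\langle u_j^{i'},x\rangle}{\delta_j}\Big),
$$

$$
H_i(x)=\sum_{j=1}^J\alpha_j\delta_j\big[\phi(a_j-b_j)+\sigma_j^i(x)\,\Gamma(a_j,b_j)\big]. \tag{10}
$$

The average of the $H_i$ is $H$. For $N=1$, we have $H_1=H$.

Let $\Pi_j$ project onto the span of the shares of level $j$, with $\Pi_0=0$. By the chain rule, the $j$-th term of (10) has a gradient of norm $\mathcal O(\alpha_j)$. Its second derivative along a vector $w$ is at most

$$
\mathcal O(\alpha_j/\delta_j)\big(\|\Pi_{j-1}w\|^2+\|\Pi_jw\|^2\big)
$$

in absolute value. The implied constants depend only on $\phi$ and $\tau$. Summing over the orthogonal levels, and using $\sum_j\delta_j\le1$, shows that $\|\nabla H_i\|$ and $\|\nabla^2H_i\|$ are $\mathcal O(\gamma^{-2})$ everywhere. In addition, $H_i(0)=H(0)$.

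*Step 3: making distant queries uninformative.* Let $R=\sqrt{n/\gamma}\ge1$. Let $\chi(x)=\chi_0(\|x\|/R)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Then $\|\nabla\chi\|=\mathcal O(1/R)$ and $\|\nabla^2\chi\|=\mathcal O(1/R^2)$. On the support of $\chi$ we have $|H_i|=\mathcal O(R/\gamma^2)$. So $\|\nabla^2(\chi H_i)\|\le C_1/\gamma^2$ for an absolute constant $C_1\ge1$. Set

$$
\tilde H_i=\chi H_i+\frac{C_1}{\gamma^2}(\|x\|-R)_+^2 .
$$

The last term is convex and $2C_1/\gamma^2$-smooth. Where $\|x\|\ge2R$, its Hessian is at least $(C_1/\gamma^2)I$. Consequently:

- each $\tilde H_i$ is $C_0/\gamma^2$-smooth, with $C_0=3C_1$;
- the average of the $\tilde H_i$ is convex, and it equals $H$ on the ball of radius $R$;
- for $\|x\|\ge3R$, the value $\tilde H_i(x)$ does not depend on the shares.

*Step 4: the instance.* Assume $Q\ge32C_0$, and choose

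$$
\gamma=\sqrt{8C_0/Q},\qquad J=\Big\lfloor\frac{\log(1/\epsilon)}{10\gamma}\Big\rfloor .
$$

Since $Q\le3\kappa$, we have $\kappa^{-1/2}\le\gamma\le\frac12$ and $\kappa\ge2$. Since $\log\frac1\epsilon\ge5$, we have $J\ge1$. Moreover, $q^{2J}\ge e^{-4\gamma J}>\sqrt\epsilon$.

Take $N=1$ if $\kappa/n\ge Q/2$, and $N=n$ otherwise. Split the components into $n/N$ groups of size $N$. Give each group its own chain, with shares of different groups orthogonal, and set

$$
f_i=\frac{n\mu}N\tilde H_i+\frac\mu2\|\cdot\|^2 .
$$

By Step 3, $f$ is $\mu$-strongly convex. The first term of $f_i$ has smoothness constant $n\mu Q/(8N)$. If $N=1$, this constant is at most $L/4$ and the term is convex. If $N=n$, then $\rho/\mu\ge Q/2$, and the constant is at most $\rho/4\le L/2$. In both cases the instance lies in $\mathcal F_\rho$.

By Step 1, $x^*$ is the sum over all groups of $\sum_jq^ju_j$, because this point has norm less than $R$. Finally, $\Delta=n\mu/\gamma$ bounds the initial gap for every choice of shares.

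*Step 5: the adversary.* Let $B=\lfloor Nd/8\rfloor$, and suppose $T<(n/N)JB$. Divide the queries to each group into consecutive *phases* of $B$ queries. When phase $j\le J$ of a group ends, we fix its level $j$ by Lemma A.1 with the following data:

- $V$ is the orthogonal complement of all shares fixed so far, in all groups;
- $X_i$ is the set of queries made to component $i$ in this phase;
- $Y$ is the set of all queries so far of norm at most $3R$, and $\theta=\delta_J/4$.

When the algorithm stops, we fix the remaining levels in order in the same way. We use the incomplete or empty phases for them, and we also require $V\perp\hat x$.

The lemma applies. We have $\dim V\ge d-nJ-1$, $|Y|\le nJd$, $J\le\sqrt\kappa\log\frac1\epsilon$ and $R^2/\theta^2\le16n\kappa^{3/2}\epsilon^{-1/2}$. Since $n\kappa\le\epsilon^{-1/2}$, the assumption on $d$ gives both $\dim V\ge d/2$ and (6) once $C$ is large enough.

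It remains to specify the answers. Consider a query $x$ with $\|x\|\le3R$, made to component $i$ in phase $j\le J$ of its group. All shares of levels $l\ge j$ in that group are fixed later, so their inner products with $x$ are at most $\delta_J/4$ in absolute value. For $l>j$ this gives $|a_l|,|b_l|\le\frac14$, and the $l$-th term of (10) vanishes. At level $j$, we have $\langle u_j^i,x\rangle=0$, and $\tau$ acts as the identity. Thus $\sigma_j^i(x)=-b_j$, and (9) gives

$$
H_i(x)=\sum_{l<j}\alpha_l\delta_l\big[\phi(a_l-b_l)+\sigma_l^i(x)\,\Gamma(a_l,b_l)\big]+\alpha_j\delta_j\,\phi(a_j).
$$

This expression involves only levels that are already fixed, and we answer with the resulting value of $f_i$. Queries of norm above $3R$, and queries to a group whose levels are all fixed, can be answered directly. Every answer therefore agrees with the final instance.

Some group receives fewer than $JB$ queries. Its last direction satisfies $\langle u_J,\hat x\rangle=0$, whereas $\langle u_J,x^*\rangle=q^J$. Hence

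$$
\frac{F(\hat x)-F^*}\Delta\ge\frac{\gamma\,q^{2J}}{2n}>\frac{\sqrt\epsilon}{2n\kappa}\ge\epsilon,
$$

a contradiction. So $T\ge(n/N)JB\ge ndJ/16=\Omega(nd\sqrt Q\log\frac1\epsilon)$, which is the stated bound. ∎

**Proof of the claim in Remark 3.4.** Take $\psi=0$, $f_i=\frac12\|x\|^2$, a zero initial tracker, and $n=40d+63$. Then the step size prescribed by Di et al. is $1/n$.

With probability $(1-1/n)^n\ge\frac13$, independently of all directions, no reference update occurs in the first $n$ steps. On this event,

$$
x_{k+1}=x_k-\frac1n\big(u_ku_k^\top(x_k-x_0)+g\big),\qquad g=uu^\top x_0+\frac v2\|u\|^2u,
$$

where $u,u_0,u_1,\dots$ are independent standard Gaussian vectors. Given $u$, the mean of $x_n$ is $x_0-ag$ with $a=1-(1-1/n)^n\ge1-1/e$. The term in $v$ is odd in $u$, so it can only increase the second moment. Jensen's inequality and $\mathbb E\|uu^\top x_0\|^2=(d+2)\|x_0\|^2$ give

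$$
\mathbb E\|x_n\|^2\ge\frac{a^2(d+1)}3\|x_0\|^2\ge\frac{d+1}8\|x_0\|^2 .
$$

Their initial Lyapunov value is $(1+\frac{16d+24}{40d+63})\|x_0\|^2\le1.4\|x_0\|^2$. Their Corollary 4.7 would therefore bound $\mathbb E\|x_n\|^2$ by $1.4\|x_0\|^2$ plus a constant independent of $x_0$. This is false for $d\ge11$ and large $\|x_0\|$. ∎
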